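# Splitting methods for monotone operators and bifunctions with nonsummable errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact splitting method of Hao, Liu and Cho for common solutions of a fixed point problem, a monotone inclusion and a generalized equilibrium problem in a Hilbert space. Their weak convergence theorem requires absolutely summable errors. We show that it suffices for the accumulated weighted error to be the sum of a sequence of bounded variation and a square summable sequence. The nonexpansive mapping may also vary with the iteration, subject to a demiclosedness condition. Under the original restrictions on the control sequences, the new error condition is necessary and sufficient for convergence in all such problems, posed in any Hilbert space containing the errors. Under the same restrictions and with a single mapping, we determine which monotone bounds on block sums of the errors guarantee convergence. We also show that pairwise orthogonal errors with nonincreasing norms are then always tolerated if and only if $\sum_n\|e_n\|^{4/3}<\infty$.

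**Keywords:** Variational inclusion, monotone operator, bifunction, nonsummable errors, weak convergence.

**2020 MSC:** 47H05, 47J25, 65J15, 90C33.

## 1. Introduction and Preliminaries

Splitting methods treat a problem built from several monotone operators by evaluating the operators, or their resolvents, one at a time. The evaluations are rarely exact, so a convergence theorem has to say which errors the method tolerates. Since Rockafellar [18] and Brézis and Lions [6], the usual answer has been that the norms of the errors should be summable. This hypothesis appears in the general theory of averaged mappings [8], in recent work on perturbed fixed point iterations [15], and in the theorem of Hao, Liu and Cho [12], which is our starting point. Other treatments require the errors to be small relative to the current residual [19], settle for approximate solutions [22], or use the martingale structure of random errors [5, 9, 17]. Here we look for the weakest condition on the error sequence itself. Since errors can cancel, this condition has to involve their directions.

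Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\alpha,\kappa>0$ are fixed. A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$
A mapping $S$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$, and *firmly nonexpansive* if $\|Sx-Sy\|^2\le\langle Sx-Sy,x-y\rangle$. Its fixed point set is $Fix(S)$. The resolvent $J_r=(I+rB)^{-1}$ of a maximal monotone operator $B$ is firmly nonexpansive and defined on all of $H$; see [2].

Given $F:C\times C\to\mathbb R$ and $M:C\to H$, we write $Sol(F,M)$ for the solution set of the generalized equilibrium problem
$$\text{find }x\in C\text{ with }F(x,y)+\langle Mx,y-x\rangle\ge0\text{ for all }y\in C.\tag{1.1}$$
We impose the customary conditions on $F$. For all $x,y,z\in C$:

- (R1) $F(x,x)=0$;
- (R2) $F(x,y)+F(y,x)\le0$;
- (R3) $\limsup_{s\downarrow0}F(sz+(1-s)x,y)\le F(x,y)$;
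- (R4) $F(x,\cdot)$ is convex and lower semicontinuous.

For nonexpansive mappings $S_n:C\to C$ we use the following demiclosedness condition; compare [1].

- (Z) If $n_1<n_2<\cdots$, $y_i\in C$, $y_i\rightharpoonup y$ and $y_i-S_{n_i}y_i\to0$, then $y\in\bigcap_nFix(S_n)$.

By a *problem* in $H$ we mean a set $C$ together with:

- a bifunction $F$ satisfying (R1)–(R4);
- a $\kappa$-inverse-strongly monotone $M:C\to H$ and an $\alpha$-inverse-strongly monotone $A:C\to H$;
- a maximal monotone $B$ with domain in $C$;
- nonexpansive mappings $S_n:C\to C$ satisfying (Z).

We require
$$\Omega:=\bigcap_nFix(S_n)\cap Sol(F,M)\cap(A+B)^{-1}(0)\ne\emptyset.$$
The problem is *stationary* if all the $S_n$ equal one mapping $S$. In that case (Z) is automatic, by Lemma 1.2 below.

The method starts from $x_1\in C$ and computes $z_n\in C$, $y_n$ and $x_{n+1}$ from
$$\begin{cases}t_nF(z_n,z)+t_n\langle Mx_n,z-z_n\rangle+\langle z-z_n,z_n-x_n\rangle\ge0,\quad\forall z\in C,\\ y_n=J_{r_n}(z_n-r_nAz_n+e_n),\\ x_{n+1}=\alpha_nS_nx_n+(1-\alpha_n)y_n.\end{cases}\tag{1.2}$$
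Theorem 2.1 of [12] states that, for stationary problems, $\{x_n\}$ converges weakly to a point of $\Omega$ if $\sum_n\|e_n\|<\infty$ and
$$0<a\le\alpha_n\le a'<1,\qquad0<t\le t_n\le t'<2\kappa,\qquad0<r\le r_n\le r'<2\alpha.\tag{1.3}$$

Put $\beta_n=1-\alpha_n$ and $f_n=\beta_ne_n$. We replace summability by the following condition.

- **(E)** There are $u_n,v_n\in H$ such that
$$f_n=u_n+v_n-v_{n+1},\qquad\sum_n\|u_n\|<\infty,\qquad\sum_n\|v_n\|^2<\infty.$$

Equivalently, the accumulated error $\sum_{j<n}f_j$ differs from a sequence of bounded variation by a square summable sequence. Summable errors correspond to $v_n=0$. For constant $\alpha_n$, the nonsummable errors $e_n=(-1)^nn^{-\theta}e$, with $e\neq0$ and $1/2<\theta\le1$, satisfy (E) with $u_n=0$ and $v_n=\sum_{j\ge n}f_j$.

Theorem 2.1 proves weak convergence under (E). It also weakens $\inf\alpha_n>0$ to $\sum\alpha_n=\infty$, and it bounds the distance between the inexact and the exact iterates.

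The converse results assume (1.3), and their examples may lie in a Hilbert space larger than $H$. Theorem 2.2 shows that (E) is necessary for convergence in all problems. It is also necessary for a uniform distance bound in all stationary problems. For convergence in stationary problems, Theorem 2.3 and Corollary 2.5 give exact criteria for monotone bounds on block sums and for orthogonal errors with nonincreasing norms. We do not claim that (E) is necessary for an arbitrary individual error sequence when only convergence in stationary problems is required. To our knowledge, these characterizations are new.

Several ingredients are borrowed. Exploiting cancellation through accumulated errors is familiar from stochastic approximation [5, 14] and from error feedback [20]. The passage from exact to inexact sequences is the almost-orbit argument surveyed in [16]. Our treatment of vanishing $\alpha_n$ is in the spirit of Dye and Reich [10]. Building a mapping along a prescribed curve or orbit is a device from counterexamples to strong convergence [3, 11, 13].

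We now collect the lemmas used in Section 2.

**Lemma 1.1** ([4, 7]). *Let $F$ satisfy (R1)–(R4). For $\lambda>0$ and $x\in H$ there is exactly one $z=:T_\lambda x\in C$ such that $\lambda F(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_\lambda$ is firmly nonexpansive.*

**Lemma 1.2** (Browder; see [2]). *If $S:C\to C$ is nonexpansive, $y_i\in C$, $y_i\rightharpoonup y$ and $y_i-Sy_i\to0$, then $Sy=y$.*

**Lemma 1.3** (Kirszbraun–Valentine [21]). *A nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.*

Set $P_\lambda=T_\lambda(I-\lambda M)$ and $Q_\lambda=J_\lambda(I-\lambda A)$. The definitions give $Fix(P_\lambda)=Sol(F,M)$ and $Fix(Q_\lambda)=(A+B)^{-1}(0)$. The first line of (1.2) says that $z_n=P_{t_n}x_n$. The next lemma is essentially standard.

**Lemma 1.4.** (a) *Let $0<\lambda<2\alpha$, $x,\tilde x\in C$ and $e\in H$. Put $X=x-\tilde x$ and $Y=J_\lambda(x-\lambda Ax+e)-Q_\lambda\tilde x$. Then*
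$$\|Y\|^2\le\|X\|^2-\Big(1-\frac{\lambda}{2\alpha}\Big)\|X-Y\|^2+2\langle e,Y\rangle.$$
*The same holds with $T_\lambda,M,\kappa,P_\lambda$ in place of $J_\lambda,A,\alpha,Q_\lambda$.*

(b) *If $0<\lambda\le\lambda'$ and $x\in C$, then $\|x-Q_{\lambda'}x\|\le(\lambda'/\lambda)\|x-Q_\lambda x\|$. The same holds for $P$.*

*Proof.* (a) Let $G=\lambda(Ax-A\tilde x)$. Firm nonexpansiveness gives $\|Y\|^2\le\langle X-G+e,Y\rangle$, that is,
$$\|Y\|^2\le\|X\|^2-\|X-Y\|^2-2\langle G,Y\rangle+2\langle e,Y\rangle.$$
It remains to note that
$$-2\langle G,Y\rangle\le-\frac{2\alpha}{\lambda}\|G\|^2+2\|G\|\|X-Y\|\le\frac{\lambda}{2\alpha}\|X-Y\|^2.$$

(b) If $z=Q_\lambda x$, rescaling the defining inclusion gives
$$z=J_{\lambda'}\big(z+(\lambda'/\lambda)(x-z)-\lambda'Ax\big).$$
Hence $\|Q_{\lambda'}x-z\|\le(\lambda'/\lambda-1)\|x-z\|$, and the claim follows. For $P$, rescale the inequality in Lemma 1.1. □

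**Lemma 1.5.** *If (E) fails, there are $w_0=0,w_1,w_2,\ldots$ in $H$ such that $w_n\to0$, $\sum_n\|w_n-w_{n-1}\|^2<\infty$, and the sums $\sum_{n=1}^N\langle f_n,w_n\rangle$ are unbounded.*

*Proof.* The sequences with $w_0=0$, $w_n\to0$ and square summable differences form a Banach space under
$$\|w\|_*=\sup_n\|w_n\|+\Big(\sum_n\|w_n-w_{n-1}\|^2\Big)^{1/2}.$$
Suppose that the sums are bounded for each such $w$. By the uniform boundedness principle, there is $K$ such that $|\sum_n\langle f_n,w_n\rangle|\le K\|w\|_*$ for all finitely supported $w$.

Embed these sequences in $c_0(H)\times\ell^2(H)$ by $w\mapsto(\{w_n\},\{w_n-w_{n-1}\})$. The Hahn–Banach theorem yields $u\in\ell^1(H)$ and $v\in\ell^2(H)$ with
$$\sum_n\langle f_n,w_n\rangle=\sum_n\langle u_n,w_n\rangle+\sum_n\langle v_n,w_n-w_{n-1}\rangle$$
for all finitely supported $w$. Taking $w$ with one nonzero term gives $f_n=u_n+v_n-v_{n+1}$, a contradiction. □

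Our examples use the curve $\gamma(\tau)=\psi(\cdot-\tau)$ in $L^2(\mathbb R)$, where $\psi(s)=\pi^{-1/4}e^{-s^2/2}$. It satisfies
$$\langle\gamma(s),\gamma(\tau)\rangle=e^{-(s-\tau)^2/4},\qquad\|\gamma'(\tau)\|\le1,\qquad\|\gamma''(\tau)\|\le1,\tag{1.4}$$
and $\gamma(\tau)\rightharpoonup0$ as $\tau\to\infty$.

**Lemma 1.6.** *Let $\alpha_n\in(0,1)$, and let $\{\delta_n\}\subset(0,1]$ be nonincreasing with $\sum_n\delta_n^2=\infty$. Put*
$$\nu_n=\delta_1\delta_n\Big(\sum_{j\le n}\delta_j^2\Big)^{-1/2}\le\delta_n,\qquad\tau_1=0,\qquad\tau_{n+1}=\tau_n+\alpha_n\nu_n.$$
*On every Hilbert space containing $L^2(\mathbb R)$ there is a nonexpansive mapping $S$ with $S0=0$ and the following property. If*
$$\langle f_n,\gamma(\tau_{n+1})\rangle\ge c\,\delta_n\nu_n\quad\text{for some }c>0\text{ and all }n,\tag{1.5}$$
*then every sequence satisfying $x_{n+1}=\alpha_nSx_n+\beta_nx_n+f_n$ is unbounded.*

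*Proof.* The sequence $\{\nu_n\}$ is nonincreasing and $\nu_n/\delta_n\to0$. By the Abel–Dini theorem, $\sum_n\nu_n^2=\infty$.

Let $s_n=\tau_{n+1}-\nu_n$. For $n>m$ we have $s_n-s_m\ge\tau_{n+1}-\tau_{m+1}>0$, so (1.4) gives
$$\langle\gamma(\tau_{n+1}),\gamma(\tau_{m+1})\rangle\ge\langle\gamma(s_n),\gamma(s_m)\rangle.$$
Consequently the rule
$$S(\lambda\gamma(s_n))=\lambda\gamma(\tau_{n+1}),\qquad\lambda\ge0,\ n\ge1,$$
defines a nonexpansive mapping on a union of rays. Extend it by Lemma 1.3.

Square the inequality $\|Sx-\lambda\gamma(\tau_{n+1})\|\le\|x-\lambda\gamma(s_n)\|$, expand, divide by $\lambda$ and let $\lambda\to\infty$. This gives
$$\langle Sx,\gamma(\tau_{n+1})\rangle\ge\langle x,\gamma(s_n)\rangle\quad\text{for all }x.$$
Since $\alpha_ns_n+\beta_n\tau_{n+1}=\tau_n$, Taylor's formula and (1.4) give
$$\|\alpha_n\gamma(s_n)+\beta_n\gamma(\tau_{n+1})-\gamma(\tau_n)\|\le\nu_n^2.$$
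Therefore
$$\langle x_{n+1},\gamma(\tau_{n+1})\rangle\ge\langle x_n,\gamma(\tau_n)\rangle-\nu_n^2\|x_n\|+c\,\delta_n\nu_n.$$
If $\{x_n\}$ were bounded, then $\langle x_n,\gamma(\tau_n)\rangle$ would increase by at least $\nu_n^2$ at every sufficiently late step. It would then tend to infinity, which is impossible. □

## 2. Main results

For a sequence $\{x_n\}$ generated by (1.2) and $m\ge1$, let $\{x_n^m\}_{n\ge m}$ be the sequence generated from $x_m^m=x_m$ with the same controls and with zero errors.

**Theorem 2.1.** *Let a problem in $H$ be given, and let $\{x_n\}$ be generated by (1.2). Assume (E) and*
$$0\le\alpha_n\le a'<1,\qquad0<t_n\le t'<2\kappa,\qquad0<r_n\le r'<2\alpha.$$
*Put $\mu=(1-a')\min\{1-\frac{t'}{2\kappa},\,1-\frac{r'}{2\alpha}\}$.*

(a) *For every $m\ge1$,*
$$\sup_{n\ge m}\|x_n-x_n^m\|\le\eta_m:=\frac4{\sqrt\mu}\bigg(\sum_{j\ge m}\|u_j\|+\Big(\sum_{j\ge m}\|v_j\|^2\Big)^{1/2}\bigg).\tag{2.1}$$

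(b) *Suppose also that $\inf t_n>0$ and $\inf r_n>0$, and that either $\sum_n\alpha_n=\infty$ or $S_n=I$ for all $n$. Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* Let $\tilde x_n,\tilde z_n,\tilde y_n$ satisfy (1.2) with zero errors. Write
$$D_n=x_n-\tilde x_n,\quad Z_n=z_n-\tilde z_n,\quad Y_n=y_n-\tilde y_n,\quad W_n=S_nx_n-S_n\tilde x_n,$$
$$\Delta_n^2=\|D_n-Z_n\|^2+\|Z_n-Y_n\|^2+\alpha_n\|W_n-Y_n\|^2.$$
We have $\|W_n\|\le\|D_n\|$ and
$$\|D_{n+1}\|^2=\alpha_n\|W_n\|^2+\beta_n\|Y_n\|^2-\alpha_n\beta_n\|W_n-Y_n\|^2.$$
Two applications of Lemma 1.4(a) therefore yield
$$\|D_{n+1}\|^2\le\|D_n\|^2-\mu\Delta_n^2+2\langle f_n,Y_n\rangle.\tag{2.2}$$

We first prove (a). By (E),
$$\langle f_n,Y_n\rangle=\langle u_n+v_n,D_n\rangle-\langle v_{n+1},D_{n+1}\rangle+\langle u_n+v_n,Y_n-D_n\rangle-\langle v_{n+1},Y_n-D_{n+1}\rangle.$$
Since $Y_n-D_{n+1}=\alpha_n(Y_n-W_n)$, we have
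$$\tfrac12\|Y_n-D_n\|^2+\|Y_n-D_{n+1}\|^2\le\Delta_n^2.$$
By Young's inequality, twice the sum of the last two terms in the expansion of $\langle f_n,Y_n\rangle$ is at most
$$\mu\Delta_n^2+\mu^{-1}\big(2\|u_n+v_n\|^2+\|v_{n+1}\|^2\big).$$
Inserting this in (2.2), we obtain
$$\begin{aligned}\|D_{n+1}\|^2+2\langle v_{n+1},D_{n+1}\rangle\le{}&\|D_n\|^2+2\langle v_n,D_n\rangle+2\|u_n\|\|D_n\|\\&+\mu^{-1}\big(4\|u_n\|^2+4\|v_n\|^2+\|v_{n+1}\|^2\big).\end{aligned}\tag{2.3}$$

Take $\tilde x_n=x_n^m$, so that $D_m=0$. Fix $N\ge m$, let $R=\max_{m\le n\le N}\|D_n\|$, and let $V$ be the expression in large parentheses in (2.1). Summing (2.3) from $m$ to just before an index at which the maximum is attained gives
$$R^2\le2VR+5\mu^{-1}V^2.$$
As $\mu\le1$, it follows that $R\le(1+\sqrt{1+5/\mu})V\le4V/\sqrt\mu$. This proves (a).

Next we prove (b) for a sequence with zero errors, started at any index. Apply (2.2) with $\tilde x_n\equiv p\in\Omega$. Then $\|x_n-p\|$ is nonincreasing and $\sum_n\Delta_n^2<\infty$. With $\rho_n=\|x_n-S_nx_n\|$, we have $\alpha_n\rho_n^2\le3\Delta_n^2$, and so
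$$x_n-z_n\to0,\qquad z_n-y_n\to0,\qquad\sum_n\alpha_n\rho_n^2<\infty.$$
Either alternative in (b) gives $\liminf\rho_n=0$.

By Lemma 1.4(b), $x_n-P_{t'}x_n\to0$ and $z_n-Q_{r'}z_n\to0$. Both $P_{t'}$ and $Q_{r'}$ are nonexpansive. Lemma 1.2 thus places every weak cluster point of $\{x_n\}$ in $Sol(F,M)\cap(A+B)^{-1}(0)$.

By (Z), the weak cluster points of any subsequence along which $\rho_n\to0$ belong to $\Omega$. At most one weak cluster point lies in $\Omega$, because $\langle x_n,p-p'\rangle$ converges for all $p,p'\in\Omega$. Hence there is $p\in\Omega$ such that
$$x_{n_i}\rightharpoonup p\quad\text{whenever}\quad\rho_{n_i}\to0.\tag{2.4}$$

Suppose that $\xi\ne p$ is another weak cluster point. It is fixed by all $P_{t_n}$ and $Q_{r_n}$, so
$$\|x_{n+1}-\xi\|\le\|x_n-\xi\|+\alpha_n\rho_n.\tag{2.5}$$
Let $\ell=\lim\|x_n-p\|$ and $\mathcal N=\{n:\|x_n-\xi\|<\|x_n-p\|\}$. The difference $\|x_n-\xi\|^2-\|x_n-p\|^2$ tends to $\|\xi-p\|^2$ along subsequences converging weakly to $p$. It tends to $-\|\xi-p\|^2$ along subsequences converging weakly to $\xi$.

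The first fact and (2.4) show that $\rho_n$ is bounded away from zero for large $n\in\mathcal N$. Thus $\sum_{n\in\mathcal N}\alpha_n\rho_n<\infty$. The second fact now provides an index $k$ with
$$\|x_k-\xi\|+\sum_{n\in\mathcal N,\ n\ge k}\alpha_n\rho_n<\ell.$$
Since $\|x_n-p\|\ge\ell$ for every $n$, induction with (2.5) shows that all $n\ge k$ belong to $\mathcal N$. This contradicts $\liminf\rho_n=0$. Hence $x_n\rightharpoonup p$.

Finally, we return to the inexact sequence. We have shown that $x_n^m\rightharpoonup p_m\in\Omega$ for each $m$. By (2.1), $\|p_m-p_l\|\le\eta_m+\eta_l$. Since $\eta_m\to0$ and $\Omega$ is closed, $p_m$ converges to some $p\in\Omega$. For every unit vector $y$,
$$\limsup_{n\to\infty}|\langle x_n-p,y\rangle|\le\eta_m+\|p_m-p\|.$$
Letting $m\to\infty$ gives $x_n\rightharpoonup p$. □

Theorem 2.1 of [12] is the special case of (b) in which $S_n=S$, $v_n=0$ and $\inf\alpha_n>0$. The condition $\sum\alpha_n=\infty$ cannot be omitted for general $S$, as one sees by taking $C=H=\mathbb R$ and setting $S$, $F$, $M$, $A$, $B$ and the errors equal to zero.

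In the examples below, $C$ is the whole space and $F$, $M$, $A$, $B$ are zero. Then (1.2) becomes
$$x_{n+1}=\alpha_nS_nx_n+\beta_nx_n+f_n.\tag{2.6}$$

**Theorem 2.2.** *Fix controls satisfying (1.3) and any sequence $\{e_n\}\subset H$. The following are equivalent, where problems may be posed in any Hilbert space containing $H$.*

(i) *Condition (E) holds.*

(ii) *For every problem and every starting point, $\{x_n\}$ converges weakly to a point of $\Omega$.*

(iii) *There is $K<\infty$ such that $\sup_n\|x_n-x_n^1\|\le K$ for every stationary problem and every starting point.*

*If (E) fails, there is a problem in $H\oplus L^2(\mathbb R)$, with linear mappings $S_n$ of rank at most one, for which $\{x_n\}$ is unbounded from every starting point.*

*Proof.* Theorem 2.1 shows that (i) implies (ii) and (iii).

Assume that (E) fails. Take $\{w_n\}$ from Lemma 1.5, rescaled so that $\|w_n\|\le a/8$. For $n\ge0$ define unit vectors
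$$q_n=\Big(w_n,\ \sqrt{1-\|w_n\|^2}\;\gamma\big(\tfrac a2\log(n+1)\big)\Big)\in H\oplus L^2(\mathbb R).$$
Then $q_n\rightharpoonup0$. For $n\ge1$,
$$\|q_n-q_{n-1}\|\le2\|w_n-w_{n-1}\|+\frac a{2n}\le a.$$
Thus $d_n:=\|q_n-q_{n-1}\|^2$ is summable and $d_n\le\alpha_n^2$. Put
$$\theta_n=1-\frac{d_n}{\alpha_n}\in[\beta_n,1],\qquad g_n=\frac{\theta_nq_{n-1}-\beta_nq_n}{\alpha_n},\qquad S_nx=\langle x,g_n\rangle q_n.$$
We have
$$\alpha_n^2\|g_n\|^2=(\theta_n-\beta_n)^2+\theta_n\beta_nd_n\le\alpha_n^2-d_n+\frac{d_n^2}{\alpha_n^2}\le\alpha_n^2,$$
so $S_n$ is nonexpansive. If $y_i\rightharpoonup y$ and $y_i-S_{n_i}y_i\to0$, then $y=0$, because $S_{n_i}y_i\rightharpoonup0$. Hence (Z) holds, and $0\in\Omega$.

For any sequence satisfying (2.6), the numbers $b_n=\langle x_n,q_{n-1}\rangle$ obey $b_{n+1}=\theta_nb_n+\langle f_n,w_n\rangle$. It follows that
$$\sum_{n=1}^N\langle f_n,w_n\rangle=b_{N+1}-b_1+\sum_{n=1}^N\frac{d_n}{\alpha_n}b_n.$$
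The left side is unbounded, whereas $\sum_nd_n/\alpha_n<\infty$. So $\{x_n\}$ is unbounded. This proves the last assertion and shows that (ii) fails.

To see that (iii) fails, let $\{x_n\}$ be this unbounded sequence with $x_1=0$, and fix $N$. Put $\sigma_n=\prod_{j<n}(1-\alpha_j/2)$. For $\lambda>0$, define $S$ on a finite subset of $\big(H\oplus L^2(\mathbb R)\big)\oplus\mathbb R$ by $S(0,0)=(0,0)$ and
$$S(x_n,\lambda\sigma_n)=(S_nx_n,\lambda\sigma_n/2),\qquad S(0,\lambda\sigma_n)=(0,\lambda\sigma_n/2),\qquad n\le N.$$
The distance between two points with the same last coordinate is not increased, since $\|S_nx_n\|\le\|x_n\|$. For sufficiently large $\lambda$ the same is true of all other pairs, because the $\sigma_n$ are distinct and positive and the last coordinate is halved. Extend $S$ by Lemma 1.3.

Start the resulting stationary problem at $(0,\lambda)$. Its $N$th inexact iterate is $(x_N,\lambda\sigma_N)$, and its $N$th exact iterate is $(0,\lambda\sigma_N)$. Their distance $\|x_N\|$ is unbounded as $N$ varies. □

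We now turn to convergence in stationary problems, with errors known only through bounds
$$\Big\|\sum_{j=n}^{n+k-1}f_j\Big\|\le\phi_n(k),\qquad n,k\ge1.\tag{2.7}$$

**Theorem 2.3.** *Fix controls satisfying (1.3). Let $\phi_n(k)>0$ be nonincreasing in $n$ and nondecreasing in $k$, with $\phi_n(k)/k$ nonincreasing in $k$. Set*
$$L_n=\min\{k\ge1:k\phi_n(k)\ge1\}.$$

(a) *If $\sum_nL_n^{-2}<\infty$, then (2.7) implies (E). Hence $\{x_n\}$ converges weakly to a point of $\Omega$ in every problem.*

(b) *If $\sum_nL_n^{-2}=\infty$, there are a stationary problem in $L^2(\mathbb R)$ and errors satisfying (2.7) for which $\{x_n\}$ is unbounded from every starting point.*

*Proof.* The integers $L_n$ are finite and nondecreasing.

(a) If $L_n\ge2$, then
$$\phi_n(L_n)\le\frac{L_n}{L_n-1}\phi_n(L_n-1)\le\frac{L_n}{(L_n-1)^2}\le\frac4{L_n}.$$
Thus $\phi_n(L_n)\le K/L_n$ for all $n$, where $K=\max\{4,\phi_1(1)\}$.

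Let $n_1=1$, $l_i=L_{n_i}$ and $n_{i+1}=n_i+l_i$. For $n_i\le n<n_{i+1}$, define
$$v_n=-\sum_{j=n_i}^{n-1}f_j,\qquad u_n=\begin{cases}\sum_{j=n_i}^{n}f_j,&n=n_{i+1}-1,\\0,&\text{otherwise}.\end{cases}$$
Then $f_n=u_n+v_n-v_{n+1}$, and (2.7) gives
$$\sum_n\|u_n\|\le K\sum_i\frac1{l_i},\qquad\sum_n\|v_n\|^2\le K^2\sum_i\frac1{l_i}.$$
The series $\sum_i1/l_i$ converges, since for every $N$,
$$\sum_nL_n^{-2}\ge\sum_{i\le N}\frac{l_i}{l_{i+1}^2}\ge\sum_{i\le N}\Big(\frac2{l_{i+1}}-\frac1{l_i}\Big)\ge\sum_{i\le N}\frac1{l_{i+1}}-\frac1{l_1}.$$

(b) Put $\delta_n=1/L_n$. Since $\phi_n(L_n)\ge\delta_n$, the monotonicity assumptions imply $\phi_n(k)\ge\min\{k\delta_n^2,\delta_n\}$ for all $k$. Take $\nu_n$, $\tau_n$ and $S$ from Lemma 1.6, and let
$$f_n=\frac{\delta_n}2\big(\gamma'(\tau_n)-\gamma'(\tau_{n+1})\big),\qquad e_n=f_n/\beta_n.$$
By (1.4), $\|f_n\|\le\delta_n\nu_n/2\le\delta_n^2$. Since $\{\delta_n\}$ is nonincreasing, Abel's inequality also gives
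$$\Big\|\sum_{j=n}^{n+k-1}f_j\Big\|\le\frac{\delta_n}2\sup_{l>n}\|\gamma'(\tau_n)-\gamma'(\tau_l)\|\le\delta_n.$$
Together these estimates prove (2.7).

Differentiating the inner product in (1.4), we find
$$\langle f_n,\gamma(\tau_{n+1})\rangle=\frac{\delta_n\alpha_n\nu_n}4\,e^{-\alpha_n^2\nu_n^2/4}\ge\frac a6\,\delta_n\nu_n.$$
Hence (1.5) holds, and Lemma 1.6 completes the proof. □

Taking $\phi_n(k)=\epsilon_nk^h$, for which $L_n=\lceil\epsilon_n^{-1/(1+h)}\rceil$, gives a scale of exact exponents.

**Corollary 2.4.** *Assume (1.3). Let $0\le h\le1$, and let $\epsilon_n>0$ be nonincreasing. The bounds*
$$\Big\|\sum_{j=n}^{n+k-1}f_j\Big\|\le\epsilon_nk^h,\qquad n,k\ge1,$$
*guarantee weak convergence to a point of $\Omega$ for all stationary problems in all Hilbert spaces if and only if*
$$\sum_n\epsilon_n^{2/(1+h)}<\infty.$$

The endpoint $h=1$ involves no cancellation and gives the classical summability condition. For orthogonal errors, the criterion applies to each individual sequence.

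**Corollary 2.5.** *Assume (1.3), and let $e_n\in H$ be pairwise orthogonal with nonincreasing norms. Then $\{x_n\}$ converges weakly to a point of $\Omega$, for every stationary problem in every Hilbert space containing $H$ and every starting point, if and only if*
$$\sum_n\|e_n\|^{4/3}<\infty.$$
*If the series diverges, there is a stationary problem for which $\{x_n\}$ is unbounded from every starting point.*

*Proof.* If some $e_n$ is zero, then so are all later errors, and Theorem 2.1 applies. Assume therefore that $e_n\ne0$ for all $n$. Orthogonality gives $\|\sum_{j=n}^{n+k-1}f_j\|\le\|e_n\|\sqrt k$. Sufficiency follows from Corollary 2.4 with $h=1/2$.

Suppose that the series diverges. Use the notation of Lemma 1.6 with $\delta_n=\min\{1,\|e_n\|^{2/3}\}$. The functions
$$\chi_n=(\alpha_n\nu_n)^{-1/2}\,\mathbf 1_{[\tau_n,\tau_{n+1})}$$
are orthonormal in $L^2(\mathbb R)$. Let $H'$ be their orthogonal complement there. Identifying $\chi_n$ with $e_n/\|e_n\|$ makes $L^2(\mathbb R)$ a closed subspace of $H\oplus H'$.

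Since $\alpha_n\nu_n\le1$ and $\nu_n\le\delta_n$,
$$\langle f_n,\gamma(\tau_{n+1})\rangle\ge\beta_n\|e_n\|\,\psi(1)\sqrt{\alpha_n\nu_n}\ge(1-a')\,\psi(1)\sqrt a\;\delta_n\nu_n.$$
Lemma 1.6, applied in $H\oplus H'$, gives the required mapping $S$. □

Thus orthogonal errors with $\|e_n\|=n^{-\theta}$, $\theta>0$, are always tolerated exactly when $\theta>3/4$.

The next consequence needs no martingale or independence assumption. For martingale differences and one fixed problem, the methods of [17] need only summable variances, so the interest here is in dependent errors and in uniformity over problems.

**Corollary 2.6.** *Let $H$ be separable, and fix deterministic controls satisfying (1.3). Let the $e_n$ be square integrable random vectors such that*
$$\mathbb E\Big\|\sum_{j=n}^{n+k-1}f_j\Big\|^2\le\epsilon_n^2k^{2h},\qquad n,k\ge1,$$
*where $0\le h\le1$, $\epsilon_n>0$ is nonincreasing and $\sum_n\epsilon_n^{2/(1+h)}<\infty$. Then, outside one null set, $\{x_n\}$ converges weakly to a point of $\Omega$ for every problem in $H$ and every starting point.*

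*Proof.* Apply Theorem 2.3(a) in the Hilbert space of square integrable $H$-valued random vectors. The resulting decomposition satisfies $\mathbb E\sum_n\|u_n\|<\infty$ and $\mathbb E\sum_n\|v_n\|^2<\infty$. So (E) holds almost surely, and Theorem 2.1 applies to each such realization. □

We close with applications to inclusions and to convex minimization. Setting $F=0$, $M=0$, $S_n=I$ and $\alpha_n=0$ in Theorem 2.1 gives the forward–backward method.

**Corollary 2.7.** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let $B$ be maximal monotone with domain in $C$ and $(A+B)^{-1}(0)\ne\emptyset$. Suppose that $0<r\le r_n\le r'<2\alpha$ and that $e_n=u_n+v_n-v_{n+1}$ with $\sum_n(\|u_n\|+\|v_n\|^2)<\infty$. Then, for every $x_1\in C$, the sequence*
$$x_{n+1}=J_{r_n}(x_n-r_nAx_n+e_n)$$
*converges weakly to a zero of $A+B$.*

When $B$ is the normal cone operator of $C$, the resolvent $J_{r_n}$ is the metric projection onto $C$. The limit $x$ then solves the variational inequality $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

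**Theorem 2.8.** *Let $g:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $S:H\to H$ be nonexpansive with $Fix(S)\cap\arg\min g\ne\emptyset$. Assume (E), $0\le\alpha_n\le a'<1$, $\sum_n\alpha_n=\infty$ and $0<r\le r_n\le r'<\infty$. Then, for every $x_1\in H$, the sequence*
$$x_{n+1}=\alpha_nSx_n+(1-\alpha_n)\arg\min_{z\in H}\Big\{g(z)+\frac{\|z-x_n-e_n\|^2}{2r_n}\Big\}$$
*converges weakly to a minimizer of $g$ that is fixed by $S$.*

*Proof.* The subdifferential $\partial g$ is maximal monotone, and its zeros are the minimizers of $g$. The minimizer in the iteration is $(I+r_n\partial g)^{-1}(x_n+e_n)$; see [2]. Apply Theorem 2.1 with $C=H$, $B=\partial g$, $F=0$, $M=A=0$ and $t_n=1$, choosing $\kappa=1$ and $\alpha=r'$. □
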